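# Smallest eigenvalue versus condition number in the calibration of a covariance matrix over a confidence box

Claude

*Autonomous unpublished manuscript*

**Abstract** To stabilize Markowitz portfolios, Guigues proposed two calibrations of an estimated $n\times n$ covariance matrix: maximizing the smallest eigenvalue, and minimizing the condition number, over an entrywise confidence box. We ask whether the box always contains a matrix that is nearly optimal for both criteria. The box has a positive semidefinite center and the same radius for all entries. One of the two calibrations is always within a factor $\sqrt{2n+1}$ of both optimal values. We prove that in the worst case no matrix of the box does better than $n^{1/2-o(1)}$, and we determine the whole trade-off between the two criteria up to a factor $n^{o(1)}$. If some best conditioned matrix has its smallest eigenvalue at least equal to the radius, the worst case has exact order $n^{1/3}$. If the calibration may use a box twice as wide, the factor drops to $O(n^{1/4})$. For every fixed enlargement, however, the worst case remains at least of order $n^{1/9}$. The lower bounds are built from finite geometries.

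**Keywords** Covariance matrix calibration · Condition number · Interval matrix · Semidefinite programming · Distance-regular graph

## 1 Introduction

The sensitivity of a Markowitz portfolio depends on the spectrum of the covariance matrix used to compute it. In the analysis of Guigues [7], the smallest eigenvalue controls the model with a risk aversion parameter, while the condition number controls the model with a target return and short sales. This leads to two calibrations of an estimate $\hat Q$ [7, Sects. 4.4 and 4.5]. Both search the symmetric matrices whose entries are within $\eta$ of those of $\hat Q$. The first maximizes the smallest eigenvalue and the second minimizes the condition number. On the Dow Jones data of [7, Table 1], the resulting condition numbers differ by factors between about 1.1 and 3.

An investor who uses both models would like a single calibrated matrix. We therefore ask: *does the confidence box always contain a matrix that is nearly optimal for both criteria?* For a ball of the spectral norm, the answer is yes, since clipping the eigenvalues of $\hat Q$ solves both problems exactly. We show that for the entrywise box the answer is no, and we find the exponent of the best possible compromise.

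Each criterion has been studied separately. Up to a change of sign, the first problem is the dual of the penalized semidefinite relaxation of sparse principal component analysis in [4]. It also determines an endpoint of an eigenvalue set of a symmetric interval matrix [8]. Minimization of the condition number over a convex set is treated in [9, 10]. Well conditioned covariance estimators that retain the sample eigenvectors are given in [12, 13]. To our knowledge, the numerical comparison in [7] is the only earlier result on the compatibility of the two criteria over a box.

Our lower bounds use dual certificates that depend on the distance in a graph, in the manner of Delsarte [5]. The main one needs a graph with few large eigenvalues that carries a rapidly decaying positive semidefinite kernel of low rank. This idea was suggested by the short code graphs of [2] and by the coarsely embeddable spaces without property A of [1]. No result of these two papers is used.

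Section 2 defines the loss of a matrix for each criterion and gives three preliminary lemmas. In Sect. 3, we show that losses $\alpha$ and $(2n+1)/\alpha$ can always be achieved together when $1\le\alpha\le 2n+1$. Our main result, Theorem 3.1, states that this is optimal up to a factor $e^{O(\sqrt{\log n})}$. Theorem 3.2 treats the case where a best conditioned matrix has smallest eigenvalue at least $\eta$. Section 4 studies enlarged boxes, for which our upper and lower exponents do not match. Theorem 3.1 is proved in the Appendix.

## 2 Calibrations, losses and basic properties

### 2.1 The two calibrations

For a real symmetric matrix $M$, we write $\|M\|_\infty=\max_{i,j}|M_{ij}|$, $\|M\|_1=\sum_{i,j}|M_{ij}|$, and $\|M\|$ for the spectral norm. We put $\langle M,M'\rangle=\operatorname{Tr}(MM')$, and $M=M_+-M_-$ is the decomposition into positive and negative spectral parts. The vector and the matrix of ones are $\mathbf e$ and $J$. The condition number of $Q\succ0$ is $\kappa(Q)=\lambda_{\max}(Q)/\lambda_{\min}(Q)$.

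An *instance* of size $n$ is a pair $(\hat Q,\eta)$ satisfying the following hypothesis, which is in force throughout.

**H1.** The $n\times n$ matrix $\hat Q$ is positive semidefinite, and $\eta>0$.

Let $\mathcal B(\eta)=\{Q=Q^\top:\|Q-\hat Q\|_\infty\le\eta\}$. The optimal values of the two calibrations are

$$\lambda^*=\max_{Q\in\mathcal B(\eta)}\lambda_{\min}(Q),\qquad \kappa^*=\min_{Q\in\mathcal B(\eta),\;Q\succ0}\kappa(Q).$$

Since $\hat Q+\eta I\in\mathcal B(\eta)$, we have $\lambda^*\ge\eta$. Let $Q^\lambda$ be any solution of the first problem. Among the solutions of the second, let $Q^\kappa$ be one whose smallest eigenvalue is largest. Its existence is shown in Lemma 2.1. We put

$$a_0=\lambda_{\min}(Q^\kappa),\qquad b_0=\lambda_{\max}(Q^\kappa).$$

**Definition 2.1** The *losses* of a matrix $Q\succ0$ are

$$L_\lambda(Q)=\frac{\lambda^*}{\lambda_{\min}(Q)},\qquad L_\kappa(Q)=\frac{\kappa(Q)}{\kappa^*}.$$

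For $R\ge1$, the *price of a compromise* is

$$p_R(\hat Q,\eta)=\inf\big\{\max(L_\lambda(Q),L_\kappa(Q)):\ Q\in\mathcal B(R\eta),\ Q\succ0\big\}.$$

The reference values $\lambda^*$ and $\kappa^*$ always correspond to the radius $\eta$. In particular, $p_1\ge1$. Multiplying $\hat Q$ and $\eta$ by the same positive number does not change $p_R$.

### 2.2 A few properties of the box

**Lemma 2.1** *The matrix $Q^\kappa$ exists. Moreover, $b_0\ge\eta$, $\lambda^*\le3b_0$, and*

$$L_\lambda(Q^\kappa)\,L_\kappa(Q^\lambda)=\frac{\lambda_{\max}(Q^\lambda)}{b_0}\le1+\frac{2n\eta}{b_0}.\tag{1}$$

*Proof* Let $\mathcal B'$ be the set of positive semidefinite matrices of $\mathcal B(\eta)$ with at least one diagonal entry at its upper bound. A positive definite matrix of $\mathcal B(\eta)\setminus\mathcal B'$ can be moved into $\mathcal B'$ by adding a positive multiple of $I$. This increases $\lambda_{\min}$ and does not increase $\kappa$. The search for $Q^\kappa$ is thus restricted to $\mathcal B'$.

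The set $\mathcal B'$ is compact and contains $\hat Q+\eta I$. By H1, $\lambda_{\max}\ge\eta$ on it, so $\lambda_{\min}/\lambda_{\max}$ is continuous there. Hence $Q^\kappa$ exists and $b_0\ge\eta$.

Next, $\lambda^*\le Q^\lambda_{11}\le Q^\kappa_{11}+2\eta\le3b_0$. The equality in (1) follows from the definitions, and the inequality from $\|Q^\lambda-Q^\kappa\|\le n\|Q^\lambda-Q^\kappa\|_\infty\le2n\eta$. □

Our lower bounds on the price rest on the following form of weak duality.

**Lemma 2.2** *For every symmetric matrix $Z$ and every $Q\in\mathcal B(R\eta)$,*

$$\lambda_{\min}(Q)\operatorname{Tr}Z_+\le\lambda_{\max}(Q)\operatorname{Tr}Z_-+\langle Z,\hat Q\rangle+R\eta\|Z\|_1.$$

*Proof* The number $\langle Z,Q\rangle$ is at least $\lambda_{\min}(Q)\operatorname{Tr}Z_+-\lambda_{\max}(Q)\operatorname{Tr}Z_-$ and at most $\langle Z,\hat Q\rangle+R\eta\|Z\|_1$. □

The last lemma extends an example to all larger dimensions.

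**Lemma 2.3** *Replacing $\hat Q$ by the block diagonal matrix $\hat Q\oplus\hat Q_{11}I_d$ changes none of $\lambda^*$, $\kappa^*$, $a_0$ and $p_R$. More precisely, for every radius, it does not change the set of intervals $[a,b]$ that contain the spectrum of some matrix of the box.*

*Proof* A matrix $Q$ of the original box extends to $Q\oplus Q_{11}I_d$, which has the same extreme eigenvalues. Conversely, the leading block of a matrix of the new box belongs to the original box. The eigenvalues of this block lie between the extreme eigenvalues of the whole matrix. □

## 3 Compromise inside the confidence box

### 3.1 Choosing one of the two calibrations

**Proposition 3.1**

(i) *For every instance of size $n$ and every $\alpha\in[1,2n+1]$, one of the matrices $Q^\lambda$, $Q^\kappa$ satisfies $L_\lambda\le\alpha$ and $L_\kappa\le(2n+1)/\alpha$.*

(ii) *We always have $L_\kappa(Q^\lambda)\le2n+1$. For $n\ge2$, there are instances in which $Q^\lambda$ is unique and $L_\kappa(Q^\lambda)$ is arbitrarily close to $n$.*

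*Proof* By Lemma 2.1, the product in (1) is at most $2n+1$, and both of its factors are at least 1. This gives the first assertion of (ii). For (i), take $Q^\kappa$ if $L_\lambda(Q^\kappa)\le\alpha$, and $Q^\lambda$ otherwise.

Now let $\eta=1$, $\delta>0$ and $c=1+(1+\delta)^2$. With diagonal blocks of sizes $1$ and $n-1$, set

$$Q_1=\begin{pmatrix}c&-\delta\mathbf e^\top\\-\delta\mathbf e&cI+2J\end{pmatrix},\qquad Q_0=\begin{pmatrix}c&-\delta\mathbf e^\top\\-\delta\mathbf e&cI\end{pmatrix},\qquad\hat Q=Q_1-J.$$

Then $\hat Q=vv^\top+(0\oplus cI)$ with $v=(-1-\delta,\mathbf e)$, so H1 holds. Both $Q_0$ and $Q_1$ belong to $\mathcal B(1)$.

The matrix $Q_1$ acts as $cI$ on the vectors $(0,y)$ with $y\perp\mathbf e$. On their orthogonal complement, it acts as a $2\times2$ matrix with diagonal $(c,c+2n-2)$ and negative off-diagonal entries. Its smallest eigenvalue therefore has a unit eigenvector $x$ with positive components. Every $Q\in\mathcal B(1)$ is entrywise at most $Q_1$, so $x^\top Qx<\lambda_{\min}(Q_1)$ unless $Q=Q_1$. Thus $Q^\lambda=Q_1$ is unique. As $\delta\to0$, we have $\kappa(Q_1)\to n$ and $\kappa(Q_0)\to1$. □

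In this example $Q_0$ is almost optimal for both criteria. So the example shows that one calibration can be poor, but it does not rule out a good compromise.

### 3.2 The best compromise

Proposition 3.1(i) uses only two matrices. In the worst case, the rest of the box offers almost no improvement.

**Theorem 3.1** *There is an absolute constant $C$ such that, for every $n\ge1$ and every $\alpha\ge1$, some instance of size $n$ has the following property. Every positive definite $Q\in\mathcal B(\eta)$ with $L_\lambda(Q)\le\alpha$ satisfies*

$$L_\kappa(Q)\ge\frac{n\,e^{-C\sqrt{\log n}}}{\alpha}.\tag{2}$$

The proof is given in the Appendix.

**Corollary 3.1** *Let $h_n=ne^{-C\sqrt{\log n}}$. With the supremum taken over all instances of size $n$,*

$$\sqrt{h_n}\le\sup p_1(\hat Q,\eta)\le\sqrt{2n+1}.$$

*Moreover, for all large $n$, there is an instance in which every matrix of the box with condition number $\kappa^*$ has smallest eigenvalue less than $2\lambda^*/h_n$.*

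*Proof* The upper bound is Proposition 3.1(i) with $\alpha=\sqrt{2n+1}$. The lower bound is trivial if $h_n<1$. Otherwise, apply Theorem 3.1 with $\alpha=\sqrt{h_n}$. For the last assertion, apply it with $\alpha=h_n/2$. □

### 3.3 The case of an eigenvalue floor

The simple correction $\hat Q+\eta I$ already has smallest eigenvalue at least $\eta$. The following hypothesis says that minimizing the condition number does not give up this guarantee.

**H2.** $a_0\ge\eta$.

Under H2, the exponent changes from $1/2$ to $1/3$.

**Theorem 3.2** *Every instance of size $n$ satisfying* H2 *has $p_1\le2n^{1/3}$. For every $n$, some instance of size $n$ satisfying* H2 *has $p_1\ge n^{1/3}/12$.*

*Proof* Let $\ell=L_\lambda(Q^\kappa)$. If $\ell\le2n^{1/3}$, take $Q^\kappa$. Otherwise, note that H2 and Lemma 2.1 give $\ell\le3b_0/\eta$. By (1),

$$L_\kappa(Q^\lambda)\le\frac1\ell+\frac{6n}{\ell^2}\le\frac12+\frac32n^{1/3}\le2n^{1/3}.$$

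For the lower bound, let $q$ be a prime power. There is a generalized quadrangle of order $(q,q)$, and its collinearity graph is regular with $n=(q+1)(q^2+1)$ vertices. The adjacency matrix $A$ of this graph has eigenvalues $q(q+1)$, $q-1$ and $-q-1$, with respective multiplicities $1$, $q(q+1)^2/2$ and $q(q^2+1)/2$ [11, Chaps. 1 and 3]. Let $P$ be the orthogonal projector onto the eigenspace of $q-1$, and take

$$\hat Q=4qP+I+J,\qquad\eta=1.$$

The box contains $\hat Q+J-2A$, whose eigenvalues are $2q^3+3$ and $2q+3$. It also contains $\hat Q+2I-J=4qP+3I$. Therefore

$$\lambda^*\ge2q+3,\qquad\kappa^*\le\frac{4q+3}{3}.\tag{3}$$

Since $\operatorname{Tr}P\ge n/2$, every matrix of the box has trace at least $(2q+1)n$. Hence $a_0=b_0/\kappa^*\ge3(2q+1)/(4q+3)\ge1$, and H2 holds.

Take $Z=(q-1)I-A$. Then $ZP=0$, and

$$\operatorname{Tr}Z_+=q^2(q^2+1),\qquad\operatorname{Tr}Z_-=q^2+1,\qquad\langle Z,\hat Q\rangle+\|Z\|_1=3(q-1)n.$$

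Lemma 2.2 yields $\lambda_{\min}(Q)\le3+\lambda_{\max}(Q)/q^2$ on the box. So every positive definite matrix of the box has $\lambda_{\min}(Q)\le6$ or $\kappa(Q)\ge q^2/2$. By (3), one of its losses is at least $q/4$.

For an arbitrary $n\ge15$, let $q$ be the largest power of 2 with $(q+1)(q^2+1)\le n$. Then $n\le27q^3$, and Lemma 2.3 gives the result. For $n<15$, the instance $\hat Q=0$ suffices. □

## 4 Compromise in an enlarged box

### 4.1 Motivation

The radius $\eta$ comes from a confidence level or is set by the user, so one may accept a matrix somewhat outside $\mathcal B(\eta)$. One may also suspect that the conflict found in Sect. 3 depends on the exact position of the boundary. We show that enlarging the box lowers the exponent but does not make the price bounded.

### 4.2 A calibration in the doubled box

**Theorem 4.1** *Every instance of size $n$ satisfies $p_2\le5n^{1/4}$.*

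*Proof* We may assume $\eta=1$. Put $t=n^{1/4}$. The calibration depends on the size of $b_0$.

If $b_0\le t$, take $Q=Q^\kappa+I\in\mathcal B(2)$. Then $L_\kappa(Q)\le1$ and $L_\lambda(Q)\le\lambda^*\le3t$.

If $b_0\ge t^2$, the product in (1) is at most $3t^2$. One of $Q^\lambda$, $Q^\kappa$ then has both losses at most $\sqrt3\,t$.

Suppose finally that $t<b_0<t^2$. Let $s=3t^3$, and let $Q'$ be obtained from $Q^\lambda$ by replacing each eigenvalue $x$ by $\min(x,s)$. Since $s\ge3b_0\ge\lambda^*$, we have $\lambda_{\min}(Q')=\lambda^*$. The inequality $\max(x-s,0)\le x^2/(4s)$ gives

$$0\preceq Q^\lambda-Q'\preceq\frac{(Q^\lambda)^2}{4s}.$$

Each column of $Q^\lambda$ has Euclidean norm at most $b_0+2\sqrt n\le3t^2$. The entries of a positive semidefinite matrix are bounded by its largest diagonal entry, so $\|Q^\lambda-Q'\|_\infty\le9t^4/(4s)=3t/4$. Consequently,

$$Q=\Big(1-\frac1{2t}\Big)Q^\kappa+\frac1{2t}Q'$$

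belongs to $\mathcal B(11/8)$. It satisfies

$$\lambda_{\min}(Q)\ge\frac{a_0}2+\frac{\lambda^*}{2t},\qquad\lambda_{\max}(Q)\le b_0+\frac32t^2\le\Big(1+\frac32t\Big)b_0.$$

Thus $L_\lambda(Q)\le2t$ and $L_\kappa(Q)\le2+3t\le5t$. □

### 4.3 A lower bound for all enlargements

**Theorem 4.2** *For every $n$, there is an instance of size $n$ such that $p_R\ge n^{1/9}/(64R)$ for all $R\ge1$.*

*Proof* We use the scheme of bilinear forms [6] and compute the eigenvalues we need. Let $q$ be a prime power and $n=q^9$. Index the coordinates by the $3\times3$ matrices over $\mathbb F_q$, and put $\sigma=q^2+q+1$.

For $d=1,2$, let $F_d(X,X')$ be the number of $d$-dimensional subspaces of $\ker(X-X')$. Define

$$A=F_2-\sigma I,\qquad D=F_1-qF_2+q^3I.$$

Checking the four possible dimensions of the kernel shows that $A$ and $D$ are 0–1 matrices. The matrix $A$ indicates that $X-X'$ has rank one, and $D$ indicates that $X-X'$ is singular. The number of matrices of rank one is $k=\sigma(q^3-1)$.

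Let $\psi$ be a nontrivial additive character of $\mathbb F_q$. The characters $X\mapsto\psi(\operatorname{Tr}XY)$ form a common eigenbasis of $F_1$ and $F_2$. The sum of such a character over the matrices vanishing on a $d$-dimensional subspace $W$ is $q^{9-3d}$ if $\operatorname{im}Y\subseteq W$, and 0 otherwise. Summing over $W$ gives the eigenvalues:

| rank of $Y$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $F_1$ | $\sigma q^6$ | $q^6$ | $0$ | $0$ |
| $F_2$ | $\sigma q^3$ | $(q+1)q^3$ | $q^3$ | $0$ |

Let $P$ be the orthogonal projector onto the range of $F_2$, and take $\hat Q=2q^4P$ and $\eta=1$. The matrices $\hat Q+D$ and $\hat Q-A+(k/n)J$ belong to $\mathcal B(1)$. By the table, the first has smallest eigenvalue $q^3$, and the second has its spectrum in $[q^2,2q^4]$. Hence

$$\lambda^*\ge q^3,\qquad\kappa^*\le2q^2.\tag{4}$$

Take $Z=q^3I-F_2$. Then $\langle Z,\hat Q\rangle\le0$, and

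$$\operatorname{Tr}Z_+=q^3|GL_3(\mathbb F_q)|\ge\frac{q^{12}}4,\qquad\operatorname{Tr}Z_-=q^4(k+q+1)\le2q^9,$$

$$\|Z\|_1=n(q^3-\sigma+k)\le2q^{14}.$$

By Lemma 2.2, every positive definite $Q\in\mathcal B(R)$ satisfies

$$\lambda_{\min}(Q)\le8Rq^2+\frac{8\lambda_{\max}(Q)}{q^3}.$$

So $\lambda_{\min}(Q)\le16Rq^2$ or $\kappa(Q)\ge q^3/16$. With (4), this gives $p_R\ge q/(32R)$.

For an arbitrary $n\ge512$, take the largest power $q$ of 2 with $q^9\le n$ and apply Lemma 2.3. For $n<512$, take $\hat Q=0$, for which $\kappa^*=1$ and therefore $p_R\ge1$. □

## 5 Conclusion

Over an entrywise confidence box, a large smallest eigenvalue and a small condition number can be incompatible. The worst-case price of a compromise is $n^{1/2-o(1)}$ in general and has exact order $n^{1/3}$ under H2. In both cases, the optimal exponent is reached by solving the two problems of [7] and keeping the solution with the smaller loss.

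These are worst-case results, and they do not say how often the conflict occurs in market data. The constants in Theorem 3.1 are very large, while those in the other theorems are explicit. Two questions remain open. The first is whether the factor $e^{-C\sqrt{\log n}}$ in (2) can be replaced by a constant. The second is the exponent for the doubled box, which we have placed between $1/9$ and $1/4$.

## Appendix

This Appendix proves Theorem 3.1. We construct a matrix $Z$ with few negative eigenvalues, and a projector $\Pi$ with $Z\Pi=0$. We then place the box so that a matrix $b\Pi+\tau I$ maximizes $\langle Z,\cdot\rangle$ over it. By Lemma 2.2, raising the smallest eigenvalue above $2\tau$ then forces a very large condition number. The difficulty is to make the center of this box positive definite.

### A.1 The graph

We use the dual polar graph $D_m(2)$, with $m\ge9$. Its vertices are the maximal totally singular subspaces of a hyperbolic quadratic form on $\mathbb F_2^{2m}$. They have dimension $m$, and two of them are adjacent when their intersection has dimension $m-1$. We need the following facts [3, Sect. 9.4].

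- The graph is bipartite and regular of degree $k=2^m-1$. It has $N=\prod_{i=0}^{m-1}(2^i+1)$ vertices.
- The distance between $x$ and $y$ is $d(x,y)=m-\dim(x\cap y)$, and the diameter is $m$.
- If $d(x,y)=i$, then $x$ has $2^i-1$ neighbors at distance $i-1$ from $y$. Its other $2^m-2^i$ neighbors are at distance $i+1$ from $y$.

Let $A$ be the adjacency matrix divided by $k$. For a sequence $f=(f_0,\dots,f_m)$, let $[f]$ be the matrix with entries $f_{d(x,y)}$. Shorter sequences are completed with zeros. The third fact gives $A[f]=[f]A=[Tf]$, where

$$(Tf)_i=(1-\delta_i)f_{i+1}+\delta_if_{i-1},\qquad\delta_i=\frac{2^i-1}{k}.\tag{5}$$

**Lemma A.1** *The matrix with entries $2^{-d(x,y)}$ is positive semidefinite. For $1\le j\le m$, at most $4^{mj}$ eigenvalues of $A$, counted with multiplicity, exceed $2^{-j}$.*

*Proof* Let $K_l$ have entries $2^{-l\,d(x,y)}$. Since $K_1(x,y)=2^{-m}|x\cap y|$, the matrix $K_1$ is a Gram matrix of vectors in $\mathbb R^{4^m}$. Its entrywise power $K_l$ therefore has rank at most $4^{ml}$.

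By the Vandermonde determinant, $K_0,\dots,K_m$ form a basis of the space of matrices $[f]$. From (5),

$$AK_l=t_lK_l+\frac{2^l-2^{-l}}kK_{l-1},\qquad t_l=\frac{2^{m-l}-2^l}k\le2^{-l},$$

where the second term is absent for $l=0$.

The spectral projector $E$ of an eigenvalue $t$ of $A$ is a polynomial in $A$, so it has an expansion in this basis. If $K_l$ is the last term that occurs, then $AE=tE$ forces $t=t_l$. When $t>2^{-j}$, this implies $l<j$. All the corresponding eigenvectors thus lie in the sum of the ranges of $K_0,\dots,K_{j-1}$, whose dimension is at most $4^{mj}$. □

### A.2 Two weights for even and odd distances

We replace each vertex by a block of coordinates. The effect is that entries of modulus at most 1 weigh much more at even distances than at odd ones.

Let $H$ be the Sylvester–Hadamard matrix of order 256, divided by 16. It is symmetric and orthogonal, with entries $\pm1/16$. Put $r=2^{16}$ and define the $2r\times r$ matrices

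$$V_0=\begin{pmatrix}I\otimes I\\H\otimes H\end{pmatrix},\qquad V_1=\begin{pmatrix}H\otimes I\\I\otimes H\end{pmatrix},$$

where $I$ has order 256. For a vertex $x$, let $V_x$ be $V_0$ or $V_1$ according to the side of the bipartition containing $x$. Let $V$ be the block diagonal matrix with blocks $V_x$. Then $V^\top V=2I$.

For a sequence $f$, define two symmetric matrices of order $2rN$ by their blocks:

$$\Phi(f)_{xy}=f_{d(x,y)}\,V_xV_y^\top,\qquad\Sigma(f)_{xy}=f_{d(x,y)}\operatorname{sgn}(V_xV_y^\top).$$

The sign is taken entrywise, with $\operatorname{sgn}0=0$. The entries of both blocks have modulus at most $|f_{d(x,y)}|$. Note that

$$\Phi(f)=V([f]\otimes I_r)V^\top,\qquad\operatorname{sgn}\Phi(f)=\Sigma(\operatorname{sgn}f).$$

**Lemma A.2** *Let $\omega_i=514$ for even $i$ and $\omega_i=64$ for odd $i$, and let $\omega f$ denote the termwise product. Then*

$$V^\top\Phi(f)V=4[f]\otimes I_r,\qquad V^\top\Sigma(f)V=[\omega f]\otimes I_r.$$

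*Proof* The first identity follows from $V^\top V=2I$.

Let $O$ be one of the two orthogonal blocks of $V_x$, and $O'$ one of those of $V_y$. The nonzero entries of $OO'^\top$ have a common modulus $1/c$, so $O^\top\operatorname{sgn}(OO'^\top)O'=cI_r$. If $d(x,y)$ is even, the four products $OO'^\top$ are $I\otimes I$ twice and $H\otimes H$ twice. The values of $c$ add up to $2+2\cdot256=514$. If $d(x,y)$ is odd, each product is $H\otimes I$ or $I\otimes H$, and the values add up to $4\cdot16=64$. □

### A.3 The certificate

Let $w=2^{-j-1}$, where the integer $j\ge1$ will be fixed independently of $m$. We assume $m\ge j$ and $k\ge2/w^2$. Define

$$U=\begin{pmatrix}V\big((A+wI)\otimes I_r\big)\\ \tfrac18V\end{pmatrix},\qquad Z=U\big((2wI-A)\otimes I_r\big)U^\top.$$

The matrix $Z$ has order $4rN$. Since $\|A\|\le1$, we have $\|U\|^2\le10$.

**Lemma A.3** *We have $\operatorname{Tr}Z_+>0$ and*

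$$\frac{\operatorname{Tr}Z_-}{\operatorname{Tr}Z_+}\le\varepsilon:=\frac{320\cdot4^{mj}}{wN}.\tag{6}$$

*Moreover,*

$$\operatorname{sgn}Z=\begin{pmatrix}\Sigma(1,1,0,-1)&\Sigma(1,1,-1)\\\Sigma(1,1,-1)&\Sigma(1,-1)\end{pmatrix}.\tag{7}$$

*Proof* The upper left, off-diagonal and lower right blocks of $Z$ have the form $\Phi(f)$, where $[f]$ is respectively

$$2w^3I+3w^2A-A^3,\qquad\tfrac18(2w^2I+wA-A^2),\qquad\tfrac1{64}(2wI-A).$$

The first polynomial has no term in $A^2$. As the graph is bipartite, $A^2$ is positive exactly at distances 0 and 2, and $A^3$ exactly at distances 1 and 3. The diagonal entries of $A^2$ equal $1/k<2w^2$. Two adjacent vertices are joined by $k+3(k-1)$ walks of length three, so the corresponding entry of $A^3$ is less than $4/k^2<3w^2/k$. This proves (7).

The diagonal of $Z$ is positive, so the lower right block alone gives $\operatorname{Tr}Z_+\ge\operatorname{Tr}Z\ge wrN/16$. The matrix $Z$ has no more negative eigenvalues than $(2wI-A)\otimes I_r$, hence at most $r4^{mj}$ by Lemma A.1. Since $\|Z\|\le20$, we obtain (6). □

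### A.4 The center of the box

The next lemma provides the displacement from the maximizer of $\langle Z,\cdot\rangle$ to the center. Its entries are prescribed on the support of $Z$. They are free at distance 2 in the upper left block, and Lemma A.2 gives this distance the large weight.

**Lemma A.4** *There are absolute constants $j$ and $m_0$ such that, for every $m\ge m_0$, there is a symmetric matrix $S=G+W$ of order $4rN$ with the following properties:*

(i) *$\|S\|_\infty\le1$ and $\langle Z,S\rangle=-\|Z\|_1$;*

(ii) *$G\succeq0$ and $\|W\|\le M:=1604\,r\,2^{8m}$;*

(iii) *$U^\top WU\succeq100\,I$.*

*Proof* We use five parameters, $\gamma\in[1500,1600]$ and $v_2,v_3,v_4,v_5\in[-1,1]$. Let $g_i=\gamma2^{-i}$. Let $\bar g_i=g_i$ for $i\ge9$ and $\bar g_i=0$ for $i\le8$. Define

$$s=\Big(-1,-1,1,1,\frac{g_4}{\omega_4},\dots,\frac{g_8}{\omega_8}\Big),\qquad s'=(-1,-1,1),\qquad s''=(-1,1,v_2,v_3,v_4,v_5),$$

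and

$$S=\begin{pmatrix}\Sigma(s)+\frac14\Phi(\bar g)&\Sigma(s')\\\Sigma(s')&\Sigma(s'')\end{pmatrix},\qquad G=\begin{pmatrix}\frac14\Phi(g)&0\\0&0\end{pmatrix},\qquad W=S-G.$$

We first check (i). We have $g_i/\omega_i\le50/64$ for $4\le i\le8$, and $g_i/4\le400/512$ for $i\ge9$. The sequences $s$ and $\bar g$ have disjoint supports, so $\|S\|_\infty\le1$. By (7), $S=-\operatorname{sgn}Z$ on the support of $Z$. Hence $\langle Z,S\rangle=-\|Z\|_1$.

For (ii), Lemma A.1 gives $G\succeq0$. The entries of $W$ have modulus at most 401 and vanish at distances greater than 8. A ball of radius 8 has at most $(k+1)^8=2^{8m}$ vertices, and each vertex carries $4r$ coordinates. The absolute row sums of the symmetric matrix $W$ are therefore at most $M$.

It remains to choose the parameters so that (iii) holds. Let $W_{11}$ be the upper left block of $W$. By Lemma A.2, $V^\top W_{11}V=[c]\otimes I_r$ with

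$$c=\Big(-514-\gamma,\ -64-\frac\gamma2,\ 514-\frac\gamma4,\ 64-\frac\gamma8\Big),$$

because the terms at distances 4 to 8 cancel. Using Lemma A.2 for the other blocks, together with (5), we get $U^\top WU=[\mu]\otimes I_r$, where

$$\mu=(T+w)^2c+\frac14(T+w)(\omega s')+\frac1{64}\,\omega s''.\tag{8}$$

We have $\mu_i=0$ for $i>5$. The terms $\mu_0,\dots,\mu_5$ are affine in $(\gamma,v_2,\dots,v_5)$, with coefficients that are fixed polynomials in $w,\delta_1,\dots,\delta_5$. When these six numbers are set to zero, $T$ acts as the shift $(Tf)_i=f_{i+1}$, and (8) becomes

$$\mu_0=514-\frac\gamma4-16-\frac{514}{64},\qquad\mu_1=64-\frac\gamma8+\frac{514}4+1,\qquad\mu_i=\frac{\omega_iv_i}{64}\quad(2\le i\le5).$$

In this limiting case, the linear system $\mu_1=\dots=\mu_5=0$ is nonsingular. Its solution is $\gamma=1548$ and $v_2=\dots=v_5=0$, and there $\mu_0>102$.

By continuity, there is an absolute constant $\zeta>0$ with the following property. Whenever $w,\delta_1,\dots,\delta_5\le\zeta$, the system has a solution with $\gamma\in[1500,1600]$, $|v_i|\le1$ and $\mu_0\ge100$. Fix $j\ge1$ with $w\le\zeta$. Then fix $m_0\ge\max(9,j)$ so large that $31/k\le\zeta$ and $k\ge2/w^2$ for all $m\ge m_0$. With this solution, $U^\top WU=\mu_0I$, which proves (iii). □

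*Proof of Theorem 3.1* Let $m\ge m_0$, and let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $U$. Then $Z\Pi=0$.

Write a vector as $u=u_1+u_2$, with $u_1$ in the range of $U$ and $u_2=\Pi u$. Lemma A.4(iii) and $\|U\|^2\le10$ give $u_1^\top Wu_1\ge10\|u_1\|_2^2$. Hence

$$u^\top Wu\ge10\|u_1\|_2^2-2M\|u_1\|_2\|u_2\|_2-M\|u_2\|_2^2\ge9\|u_1\|_2^2-(M^2+M)\|u_2\|_2^2.$$

With $b=M^2+M+9$, it follows that $b\Pi+W\succeq9I$. Put $\tau=1/\alpha$ and take

$$\hat Q=b\Pi+\tau I+S,\qquad\eta=1.$$

Since $G\succeq0$, we have $\hat Q\succeq9I$. So H1 holds and $\lambda^*\ge9$. The box contains $\hat Q-S=b\Pi+\tau I$, whence

$$\kappa^*\le\frac{b+\tau}\tau\le(b+1)\alpha.\tag{9}$$

By Lemma A.4(i) and $Z\Pi=0$, we have $\langle Z,\hat Q\rangle+\|Z\|_1=\tau\operatorname{Tr}Z\le\tau\operatorname{Tr}Z_+$. Lemma 2.2 and (6) then show that every positive definite $Q\in\mathcal B(1)$ satisfies

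$$\lambda_{\min}(Q)\le\tau+\varepsilon\lambda_{\max}(Q).$$

If $L_\lambda(Q)\le\alpha$, then $\lambda_{\min}(Q)\ge9\tau\ge2\tau$, and so $\kappa(Q)\ge1/(2\varepsilon)$. Together with (9), this gives

$$L_\kappa(Q)\ge\frac1{2\varepsilon(b+1)\alpha}\ge\frac{N}{2^{C_1m}\,\alpha}.\tag{10}$$

The constant $C_1$ is absolute, because $j$, $w$ and $r$ are.

This instance has size $n_m=4rN$. Given $n\ge n_{m_0}$, choose the largest $m$ with $n_m\le n$ and extend the instance to size $n$ by Lemma 2.3, which preserves (10). We have $n<n_{m+1}=4r(2^m+1)N$, so the right-hand side of (10) is at least $n2^{-C_2m}/\alpha$ for an absolute constant $C_2$. Also $n\ge N\ge2^{m(m-1)/2}$, so $m=O(\sqrt{\log n})$. This proves (2) for $n\ge n_{m_0}$.

For the finitely many smaller $n$, increase $C$ until $ne^{-C\sqrt{\log n}}\le1$. Then (2) holds for any instance, since $L_\kappa\ge1$ on the box. □
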